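\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\dfn}{\triangleq}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Rsp}{R_{\mathrm{sp}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\allowdisplaybreaks

\begin{document}

\title{Random Coding Exponents in Polynomial Average Time: Erasure/List Decoding with Small Thresholds below the Cutoff Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the random coding exponents of Forney's erasure/list decoder can be attained without scanning the codebook. Fix a discrete memoryless channel and an input distribution with positive conditional information variance. For every rate below the cutoff rate of this distribution, and every threshold of sufficiently small magnitude, we give a randomized construction of codes that attain both exponents with polynomial encoding time and polynomial \emph{average} decoding time. A single-letter condition gives an explicit set of admissible thresholds. At threshold zero, between the critical rate and the cutoff rate, these codes meet the sphere-packing bound, and so for symmetric channels they attain the reliability function. At higher rates, still for small thresholds, the exponents are attained with a polynomial $\nu$-th moment of the decoding time whenever $R<E_0(\nu)/\nu$ and $0<\nu\le1$. At threshold zero, we prove that this boundary is exact for decoders that extend partial codewords block by block, in any order, on codes whose blocks have a fixed composition. The decoder is a sequence of threshold decoders, halted by a rule modeled on the optimal simplified threshold of Weinberger and Merhav.
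\end{abstract}

\section{Introduction}

A decoder with an erasure or list option may output no message, or several. Forney \cite{Forney68} found the best such decoder for a given code. It compares the likelihood of each codeword with $e^{nT}$ times the sum of all the other likelihoods, where $n$ is the block length and $T$ is a threshold. He also bounded its random coding exponents, whose exact values were later obtained in \cite{SM,HWM}.

The sum in this rule has exponentially many terms, and simpler rules have therefore been sought. Hashimoto \cite{Hashimoto} combined a likelihood ratio test with a threshold test. Weinberger and Merhav \cite{WM} replaced the sum by a maximum of a function of joint types, and optimized that function. As they point out, their codebooks are unstructured, so these rules do not by themselves give an efficient decoder. The question that remains is whether the exponents can be attained by a decoder that examines only a few codewords.

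This question is difficult even for ordinary decoding, $T=0$. Concatenated codes are decoded in polynomial, or even linear, time with the Forney and Blokh--Zyablov exponents \cite{Forney66,BZ,BargZemor,WangLuo}. Above the critical rate $\Rcr$, where the reliability function is known, these exponents fall short of it. Thommesen \cite{Thommesen} showed that concatenated codes can attain the random coding exponent, but under maximum likelihood decoding. Sequential decoding of a terminated tree code approaches the random coding exponent with a small average effort when $R\le\Rcr$ \cite{Gallager,Forney74}. For $R>\Rcr$, this construction needs a branching rate above the cutoff rate $R_0$, and its average effort is then exponential \cite{JB,Arikan}. To our knowledge, no earlier construction attains the sphere-packing exponent of, say, the binary symmetric channel on an interval of rates with polynomial average decoding time.

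In this paper we give such a construction, and it also handles erasures and lists. We fix a discrete memoryless channel (DMC) and an input distribution with positive conditional information variance. The Gallager function $E_0$, the cutoff rate $R_0=E_0(1)$ and the critical rate all refer to this distribution. Our results are as follows.
\begin{enumerate}
\item For every $0<R<R_0$ and all sufficiently small $|T|$, both of Forney's exponents are attained with polynomial average decoding time. In particular, the sphere-packing exponent is so attained for $\Rcr<R<R_0$.
\item More generally, if $0<\nu\le1$ and $0<R<E_0(\nu)/\nu$, then for small $|T|$ the exponents are attained with a polynomial $\nu$-th moment of the decoding time. Every rate below the mutual information is covered by some $\nu$.
\item At $T=0$, the boundary $E_0(\nu)/\nu$ cannot be crossed by a decoder that searches over partial codewords block by block, for any code whose blocks have the given composition.
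\end{enumerate}
The boundary $E_0(\nu)/\nu$ is the classical limit of sequential decoding at branching rate $R$, where nothing is required of the block error exponent. Thus, the full exponent can be had without lowering this limit.

We use two-level concatenated codes \cite{BZ} with independent random inner codes, as in \cite{Thommesen}. The decoder lists the codewords that lie in a growing divergence ball around the output. Small balls are computed by list recovery of folded Reed--Solomon codes \cite{GR,Guruswami}; list recovery was applied to codes of Thommesen's type in \cite{GI}. Large balls are computed by a search that visits the least noisy blocks first. Reliability ordering \cite{FL} and hybrids of sequential and algebraic decoding \cite{Falconer} are old ideas. The rule that stops the growth of the ball is adapted from the optimal threshold of \cite{WM}. The new point is that the two levels can be chosen so that the code loses nothing in exponent, while the effort of each search is smaller than the reciprocal of the probability that it is needed.

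The paper proceeds as follows. Section \ref{sec:formulation} fixes the notation and the target exponents. Section \ref{sec:scheme} describes the codes and the decoder, and Section \ref{sec:main} states their performance. Section \ref{sec:converse} contains the converse, and Section \ref{sec:examples} gives numerical examples. The proofs appear in Appendix \ref{app:proofs}, except for the identification of the target exponents, which is in Appendix \ref{app:benchmark}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notation Conventions}

Logarithms are natural, $[t]_+\dfn\max\{t,0\}$, and $[N]\dfn\{1,\ldots,N\}$. We fix a DMC $W$ with finite alphabets $\mathcal X$ and $\mathcal Y$, and an input distribution $P$. After deleting unused letters, $P$ has full support.

The symbols $Q$, $\tilde Q$, etc., denote joint distributions $P\times V$, where $V(y|x)=0$ whenever $W(y|x)=0$. The output marginal of $Q$ is $Q_Y$, its mutual information is $I(Q)$, and
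\[
D(Q)\dfn D(V\|W|P),\qquad f(Q)\dfn\sum_{x,y}Q(x,y)\log W(y|x).
\]
These distributions form a compact convex set, on which $D$ and $I$ are continuous and convex, and $f$ is linear. We write $I_0\dfn I(P\times W)$. Constants hidden in asymptotic notation, including the degrees of polynomials, may depend on the fixed parameters of the problem.

\subsection{System Model and Background}

A code has $M$ equiprobable messages $c$, with codewords $\bx(c)\in\mathcal X^n$. We abbreviate $W(\by|c)\dfn W^n(\by|\bx(c))$. A decoder maps the output $\by$ to a set of messages. Let $P_e$ be the probability that the transmitted message is not in this set, and let $L$ be the expected number of incorrect messages in it. If the decoder outputs at most one message, then $L$ is the probability of undetected error.

For $0\le s\le\rho\le1$, define
\begin{align}
E_0(\rho)&\dfn\min_Q\{D(Q)+\rho I(Q)\},\\
E_0(s,\rho)&\dfn\min_{\tilde Q,Q:\ \tilde Q_Y=Q_Y}\big\{D(\tilde Q)+\rho I(Q)+s[f(\tilde Q)-f(Q)]\big\},\label{eq:E0s}\\
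F(R,T)&\dfn\max_{0\le s\le\rho\le1}\{E_0(s,\rho)-\rho R-sT\}.\label{eq:F}
\end{align}
Our targets are the exponent $F(R,T)$ for $P_e$, and the exponent $F(R,T)+T$ for $L$. The following lemma identifies them.

\begin{lem}\label{lem:benchmark}
The following properties hold.
\begin{enumerate}
\item $E_0(s,\rho)\le E_0(\rho)$, with equality for $s=\rho/(1+\rho)$. Hence $F(R,0)$ is the fixed composition random coding exponent $E_r(R)=\min_Q\{D(Q)+[I(Q)-R]_+\}$.
\item $F(R,T)$ is at least Forney's exponent \cite{Forney68} for the input distribution $P$.
\item If $W$ has no zero entries and $T\ge-R$, then $F(R,T)$ equals the exact fixed composition exponent $E_e^*(R,T)$ of Forney's decoder, as given in \cite{WM} following \cite{SM}.
\end{enumerate}
\end{lem}

\emph{Throughout, we assume positive conditional information variance.} That is, on the support of $P\times W$, the ratio $W(y|x)/(P\times W)_Y(y)$ is not a function of $x$ alone. This holds, for example, whenever $W$ has no zero entries and $I_0>0$. Under this assumption, $I$ decreases to first order in some direction at $P\times W$, where $D$ is stationary. Therefore
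\begin{equation}\label{eq:nondeg}
0<E_0(\rho)/\rho<I_0,\qquad 0<\rho\le1 .
\end{equation}
The ratio $E_0(\rho)/\rho$ is non-increasing in $\rho$, and tends to $I_0$ as $\rho\to0$. The cutoff rate is $R_0\dfn E_0(1)$. The critical rate $\Rcr$ is the mutual information of the minimizer in $E_0(1)$. By \eqref{eq:nondeg} this minimizer is not $P\times W$, and so $\Rcr<R_0$.

We will use the inverse sphere-packing function
\[
\Rsp(d)\dfn\min\{I(Q):D(Q)\le d\},\qquad d\ge0 .
\]
It is continuous, convex and non-increasing, with $\Rsp(0)=I_0$, and
\begin{equation}\label{eq:tangent}
\Rsp(d)\ge[E_0(\rho)-d]/\rho,\qquad 0<\rho\le 1 .
\end{equation}

The decoding time $\Theta=\Theta(\by)$ is the number of operations performed by the decoder. An arithmetic operation on real numbers, or a comparison, has unit cost. Encoders and decoders are deterministic, and may use tables of polynomial size.

\begin{defn}
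Let $0<\nu\le1$. The pair $(R,T)$ is \emph{$\nu$-tractable} if there is a sequence of codes, with rates tending to $R$ and compositions tending to $P$, that have polynomial time encoders and decoders satisfying
\[
P_e\le e^{-nF(R,T)+o(n)},\qquad L\le e^{-n[F(R,T)+T]+o(n)},\qquad \E[\Theta^\nu]\le n^{O(1)} .
\]
For $T\ge0$, the decoders must output at most one message.
\end{defn}

The expectation here is over the message and the channel noise, for a fixed code. Thus, $1$-tractability means polynomial average decoding time.

\section{Threshold Decoding of Two-Level Concatenated Codes}\label{sec:scheme}

Fix $R>0$, $T$ and $0<\nu\le1$. Write $F=F(R,T)$, and assume that $F>0$ and $F+T>0$.

\subsection{The Codes}

Let $(s_1,\rho_1)$ be a maximizer in \eqref{eq:F}. Since $F>0$, we have $\rho_1>0$. Let $(s_2,\rho_2)\dfn(\nu/(1+\nu),\nu)$. For $i=1,2$ and $0\le u\le1$, define
\begin{equation}\label{eq:A}
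r_i\dfn\frac{E_0(s_i,\rho_i)}{\rho_i},\qquad F_i\dfn F+s_iT,\qquad A_i(u)\dfn ur_i-\frac{F_i}{\rho_i},\qquad A(u)\dfn\max\{0,A_1(u),A_2(u)\}.
\end{equation}
The code will be divided into blocks, and about $e^{nA(u)}$ messages will agree with a given message outside any given fraction $u$ of the blocks.

We have $F_i>0$, and \eqref{eq:F} gives $A_2(1)\le A_1(1)=R$. Hence $A$ is convex and piecewise linear, it satisfies $A(1)=R$, and it vanishes exactly on an interval $[0,w]$ with $0<w<1$. We can therefore write
\[
A(u)=\sum_i\beta_i[u-w_i]_+ ,
\]
with one or two terms, where $\beta_i>0$ and $w\le w_i<1$. The \emph{inner rate} $r\dfn\sum_i\beta_i$ equals $r_1$ or $r_2$. By Lemma \ref{lem:benchmark} and \eqref{eq:nondeg}, $r<I_0$.

An $m$-folded Reed--Solomon code of length $N$ and rate $k/N$ is defined over a field $\mathbb F_q$ with $q>mN$. A polynomial of degree less than $mk$ is evaluated at $mN$ consecutive powers of a primitive element, and the values are grouped into $N$ symbols of $\mathbb F_q^m$. The restriction of this code to any $j$ positions has $q^{m\min\{j,k\}}$ elements. We use the following known result \cite{GR}, \cite[Section 3]{Guruswami}.

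\emph{List recovery.} For every integer $\ell$ and every $\epsilon>0$, there is an $m$ with the following property. Given a set of at most $\ell$ symbols for each position, one can find, in time polynomial in $q$, all the codewords whose symbols lie in the given sets in at least $k+\epsilon N$ positions.

The constant $m$ will be chosen in Lemma \ref{lem:small}. Let $K\dfn\max\{1,2m/\min_i\beta_i\}$, $b\dfn\lceil K\log N\rceil$ and $n\dfn Nb$. Other block lengths are reached by padding with $o(n)$ symbols. For each term of $A$, take an $m$-folded Reed--Solomon code with $k_i=\lceil(1-w_i)N\rceil$. Its field size $q_i$ is the least power of two with $q_i^m\ge e^{b\beta_i}$.

The \emph{outer code} is the product of these codes, and its words $c=(c_1,\ldots,c_N)$ are the messages. It is an additive group over the alphabet $\Sigma\dfn\prod_i\mathbb F_{q_i}^m$, and $|\Sigma|\le4^me^{br}=n^{O(1)}$. Distinct words differ in more than $wN$ positions. The restriction to any $(1-u)N$ positions has
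\begin{equation}\label{eq:restriction}
\exp\{n[R-A(u)]+o(n)\}
\end{equation}
elements, uniformly in $u$. In particular, the rate tends to $R$.

Let $P_b\to P$ be types of length $b$. For all $j\in[N]$ and $a\in\Sigma$, draw $\psi_j(a)$ independently and uniformly from the type class of $P_b$. The codeword of $c$ is
\[
\bx(c)\dfn(\psi_1(c_1),\ldots,\psi_N(c_N)).
\]
The tables $\psi_j$ have polynomial size, and encoding takes polynomial time.

We denote the transmitted message by $c^*$, and write $\mathcal G\dfn(c^*,\bx(c^*),\by)$. In the next four lemmas, probabilities include the choice of the tables. The first lemma shows that the structure costs nothing in exponent.

\begin{lem}\label{lem:code}
\[
J\dfn\E\min\Big\{1,\ e^{nT}\sum_{c\ne c^*}\frac{W(\by|c)}{W(\by|c^*)}\Big\}\le e^{-nF+o(n)} .
\]
\end{lem}

\subsection{Divergence Balls}

Let $V$ be the conditional type of the $j$-th output block $\by_j$ given $\psi_j(a)$. Define the \emph{cost} $d_j(a)\dfn D(V\|W|P)$, which may be infinite, and let
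\[
d(c)\dfn\frac1N\sum_{j=1}^Nd_j(c_j),\qquad \mathcal B(t)\dfn\{c:d(c)\le t\}.
\]
As with the output-only decoders of \cite{WM}, membership in $\mathcal B(t)$ does not depend on the other codewords. Two single-letter functions govern these balls:
\begin{align}
\gamma(z)&\dfn\min_{w\le u\le1}\{u\Rsp(z/u)-A(u)\},\label{eq:gamma}\\
\omega(t)&\dfn\max_{w\le u\le v\le1}\{A(v)-A(u)-(v-u)\Rsp(t/v)\}.\label{eq:omega}
\end{align}
Both are continuous, $\gamma$ is non-increasing, and $\omega\ge0$. We also define
\[
t^*\dfn w\cdot\sup\{d:\Rsp(d)>r\},
\]
which is positive because $r<I_0$.

\begin{lem}\label{lem:costs}
Uniformly in $t,z\ge0$ and in $\mathcal G$,
\[
\P\{d(c^*)>t\}\le e^{-nt+o(n)},\qquad \P\{\exists c\ne c^*:d(c)\le z\mid\mathcal G\}\le e^{-n\gamma(z)+o(n)} .
\]
\end{lem}

\begin{lem}\label{lem:small}
For every $0<t_0<t^*$, there is an $m$ such that, with probability $1-o(1)$ over the tables, $\mathcal B(t_0)$ can be computed in polynomial time for every $\by$.
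\end{lem}

Larger balls are computed by the following \emph{ordered search}. A \emph{profile} is a vector $(e_1,\ldots,e_N)$ with $\sum_je_j\le Nt$, each entry of which is the finite cost of some conditional type of length $b$. For each profile, sort the positions by increasing $e_j$. Then, for $k=1,\ldots,N$, list all the restrictions of outer words to the first $k$ sorted positions that satisfy $d_j(c_j)\le e_j$ at these positions. Each list is obtained from the previous one by trying every symbol at the next position, and testing by linear algebra whether the result is the restriction of an outer word. The union of the final lists, over all profiles, is $\mathcal B(t)$.

\begin{lem}\label{lem:search}
The expected time of the ordered search, given $\mathcal G$, is at most $e^{n\omega(t)+o(n)}$, uniformly in $t$ and $\mathcal G$.
\end{lem}

\subsection{The Decoder}

For a target error exponent $E$, the optimal simplified threshold of \cite[Section IV]{WM} has the following meaning. A competitor of joint type $Q$ reduces the radius of the relevant divergence ball from $E$ to $E-[I(Q)-R]_+$. The reduction is the exponent of the probability that such a competitor appears by chance. We use this principle as a stopping rule, with $\gamma(d(c))$ in the role of $I(Q)-R$.

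Let $\bar E\dfn F+[T]_+$. Choose $0<t_0<t^*$ with $t_0\le\bar E$, and let $t_k\dfn t_0+(\bar E-t_0)k/n$. At step $k=0,1,\ldots$, the decoder computes $\mathcal B(t_k)$. It uses Lemma \ref{lem:small} at step $0$, and the ordered search afterwards. It stops when $t_k=\bar E$, or when
\begin{equation}\label{eq:stop}
t_k\ge\bar E-\gamma(d(c))\quad\text{for some }c\in\mathcal B(t_k).
\end{equation}
Since $\gamma$ is monotone, \eqref{eq:stop} compares the least cost in the ball with a stored number. Let $\mathcal B$ be the last ball computed. The decoder outputs every $c\in\mathcal B$ such that
\begin{equation}\label{eq:test}
W(\by|c)>e^{nT}\sum_{c'\in\mathcal B\setminus\{c\}}W(\by|c').
\end{equation}
This test takes time $n^{O(1)}|\mathcal B|$. For $T\ge0$, at most one message passes it.

\section{Exponents and Decoding Time}\label{sec:main}

We begin with a general sufficient condition.

\begin{thm}\label{thm:general}
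Let $R>0$ and $0<\nu\le1$, and assume that $F>0$ and $F+T>0$. If
\begin{equation}\label{eq:condition}
\nu\omega(t)<t\quad\text{and}\quad t+\gamma(\nu\omega(t))>\bar E\qquad\text{for all }t\in[t^*,\bar E],
\end{equation}
then $(R,T)$ is $\nu$-tractable. Moreover, randomly drawn tables give a suitable code with probability $1-o(1)$.
\end{thm}

Our main result is that this condition holds near $T=0$ at all rates below $E_0(\nu)/\nu$.

\begin{thm}\label{thm:main}
Let $(P,W)$ have positive conditional information variance, let $0<\nu\le1$, and let $0<R<E_0(\nu)/\nu$. There is a $T_0>0$ such that $(R,T)$ is $\nu$-tractable for all $|T|\le T_0$. In particular, for $0<R<R_0$ and sufficiently small $|T|$, the exponents $F(R,T)$ and $F(R,T)+T$ are attained with polynomial average decoding time.
\end{thm}

The role of the cutoff rate is easiest to see for $T=0$ and $\nu=1$. There, the proof gives $\omega(t)\le tR/R_0$ for $t\le F$. A search of radius $t$ thus takes time at most $e^{ntR/R_0+o(n)}$, and it is needed with probability at most $e^{-nt+o(n)}$.

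For $R>\Rcr$, the exponent $E_r(R)$ equals the sphere-packing upper bound for codes of composition $P$ \cite[Chapter 10]{CK}. For channels that are symmetric in Gallager's sense, the uniform input is optimal at every rate \cite[Chapter 5]{Gallager}. Theorem \ref{thm:main} therefore has the following consequence.

\begin{cor}\label{cor:reliability}
Let $(P,W)$ have positive conditional information variance. Throughout the non-empty interval $\Rcr<R<R_0$, the largest error exponent of codes of composition $P$ is attained with polynomial encoding time and polynomial average decoding time. If $W$ is symmetric and $P$ is uniform, this exponent is the reliability function of $W$.
\end{cor}

At low rates, the admissible thresholds can be described in closed form.

\begin{cor}\label{cor:low}
Let $R>0$, $F>0$ and $F+T>0$. Suppose that the maximum in \eqref{eq:F} is attained at $(s,1)$, and let $r=E_0(s,1)$. Then $(R,T)$ is $1$-tractable if
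\begin{equation}\label{eq:low}
(r-R)\Big[\frac{E_0(R/r)}{R}-1\Big]>[T]_+-sT .
\end{equation}
\end{cor}

These results concern moments of the decoding time. They give no polynomial bound on the worst-case time, and the degrees of the polynomials may be large.

\section{Optimality among Blockwise Searches}\label{sec:converse}

We now show that neither another code nor another order of search can move the boundary in Theorem \ref{thm:main}. In this section, $n=Nb$ with $N,b\to\infty$. The code is arbitrary, except that every block of every codeword has composition $P_b\to P$. For $S\subseteq[N]$, let $\bx_S$ and $\by_S$ be the restrictions of $\bx$ and $\by$ to the blocks in $S$.

\begin{defn}
A decoder that outputs at most one message is a \emph{blockwise search} if the following holds. For every $S$ and $\by_S$, there is an ordering of the input sequences on $S$, with rank function $G_S(\cdot|\by_S)$, such that whenever the decoder outputs the codeword $\bx$,
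\[
\Theta(\by)\ge\max_{k\in[N]}\ \min_{S:\,|S|=k}G_S(\bx_S|\by_S).
\]
\end{defn}

In words, the decoder reaches its decision through partial codewords of every size, and it tries the candidates on $S$ in an order determined by $\by_S$. It may choose the sets $S$ with full knowledge of $\by$. Our decoder for $T=0$ is a blockwise search if step $0$ also uses the ordered search. To see this, rank each sequence on $S$ by the first step that would list it. Since $\omega(t_0)=0$ for $t_0<t^*$, this version has $\E[\Theta^\nu]\le e^{o(n)}$ when $R<E_0(\nu)/\nu$.

\begin{thm}\label{thm:converse}
Let $0<\nu\le1$ and $E_0(\nu)/\nu<R<I_0$. Consider codes as above, with rates tending to $R$, that are decoded by blockwise searches with $P_e\le e^{-nE_r(R)+o(n)}$. Then
\[
\liminf_{n\to\infty}\frac1n\log\E[\Theta^\nu]>0 .
\]
\end{thm}

The proof adds a sphere-packing argument to the guessing approach of \cite{JB,Arikan}. A reliable code must have many distinct restrictions to every large set of blocks, and the decoder has to search among them. The theorem says nothing about algorithms outside this class.

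\section{Numerical Examples}\label{sec:examples}

Consider the binary symmetric channel with crossover probability $p=0.01$, which is also used in \cite{WM}, and let $P$ be uniform. By symmetry and convexity,
\[
E_0(s,\rho)=\rho\log2-\log[p^{1-s}+(1-p)^{1-s}]-\rho\log[p^{s/\rho}+(1-p)^{s/\rho}].
\]
In nats, $\Rcr\approx0.388$, $R_0\approx0.512$, and the capacity is about $0.637$. Corollary \ref{cor:reliability} thus covers about half of the interval between the critical rate and capacity.

For example, take $T=0$, $\nu=1$ and $R\approx0.467$, the rate at which $\rho_1=2/3$. The reliability function equals about $0.058$, and
\[
A(u)\approx0.512\,[u-0.114]_++0.043\,[u-0.682]_+ .
\]
The inner rate $r\approx0.554$ exceeds $R_0$. Nevertheless, $\omega(t)\le0.913\,t$ for $t\le F$, and the average decoding time is polynomial.

Next, take the thresholds $T=\pm0.05$ of \cite{WM}, and $0<R\le0.25$. The maximizer in \eqref{eq:F} has $\rho=1$ and $s\approx0.5\mp0.014$, and $r\approx0.511$. The right side of \eqref{eq:low} is about $0.026$ for both signs. The left side decreases with $R$, and is about $0.034$ at $R=0.25$. So at all these rates, both the erasure exponents and the list exponents are attained with polynomial average decoding time.

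\appendices

\section{}\label{app:proofs}

We first collect some estimates from the method of types \cite[Chapter 2]{CK}. There are at most $(b+1)^{|\mathcal X||\mathcal Y|}$ conditional types in a block. Hence there are only $e^{o(n)}$ sequences of $N$ conditional types, profiles, or subsets of $[N]$.

There is a sequence $\delta=\delta_b\to0$ such that the following holds for every conditional type $V$ of finite cost. The transmitted block has conditional type $V$ with probability at most $e^{-b[D(P\times V)-\delta]}$. A table entry that is independent of $\by_j$ has conditional type $V$ with $\by_j$ with probability at most $e^{-b[I(P\times V)-\delta]}$. Here $\delta$ absorbs the polynomial factors and the difference between $P_b$ and $P$. After enlarging $\delta$, such an entry satisfies
\begin{equation}\label{eq:entry}
\P\{d_j(a)\le e\}\le \exp\{-b[\Rsp(e)-\delta]\}\qquad\text{for all } e\ge0 .
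\end{equation}
Given $\mathcal G$, the entries $\psi_j(a)$ with $a\ne c_j^*$ remain independent and uniform.

Finally, let $U\subseteq S\subseteq[N]$, $u=1-|S|/N$ and $v=u+|U|/N$. Restriction from $S$ to $S\setminus U$ is a group homomorphism, so its fibers have equal sizes. By \eqref{eq:restriction}, the number of restrictions to $S$ that agree with $c^*$ outside $U$ is
\begin{equation}\label{eq:count}
\exp\{n[A(v)-A(u)]+o(n)\}.
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:code}]
Partition the words $c\ne c^*$ of positive likelihood into classes. A class is specified by the set $U$ on which $c$ differs from $c^*$, and by the joint types $(Q_j)_{j\in U}$ of its blocks with $\by$. Let $\tilde Q_j$ be the joint types of the transmitted blocks. In this proof only, joint types have input marginal $P_b$.

There are $e^{o(n)}$ classes, and $\min\{1,\cdot\}$ is subadditive. It therefore suffices to bound the contribution of one class. Let $Z$ be its size, and let $u=|U|/N>w$. Choose $i$ with $A(u)=A_i(u)$, and write $(s,\rho)=(s_i,\rho_i)$. Since $Z$ is an integer, $0\le s\le\rho\le1$ and $\rho>0$,
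\[
\min\Big\{1,\ Ze^{nT}e^{b\sum_{j\in U}[f(Q_j)-f(\tilde Q_j)]}\Big\}\le Z^\rho e^{nsT}e^{sb\sum_{j\in U}[f(Q_j)-f(\tilde Q_j)]}.
\]
We have $Z=0$ unless $Q_j$ and $\tilde Q_j$ have the same output marginal for every $j\in U$. By Jensen's inequality and \eqref{eq:count},
\[
\E[Z^\rho\mid\mathcal G]\le\exp\Big\{n\rho A(u)-\rho b\sum_{j\in U}I(Q_j)+o(n)\Big\}.
\]
Now average over $(\tilde Q_j)_{j\in U}$. Each block of $U$ contributes the objective of \eqref{eq:E0s}, with $P_b$ in place of $P$. The minimum of this objective is at least $E_0(s,\rho)-o(1)$, since every limit of feasible pairs is feasible for $P$. The contribution of the class is therefore at most
\[
\exp\{n[sT+\rho A_i(u)-uE_0(s,\rho)]+o(n)\}=e^{-nF+o(n)},
\]
where the equality follows from \eqref{eq:A}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:costs}]
A sequence of transmitted conditional types whose average cost exceeds $t$ has probability at most $e^{-n(t-\delta)}$. There are $e^{o(n)}$ such sequences, which proves the first bound.

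For the second bound, fix the set $U$ on which $c$ differs from $c^*$, and let $u=|U|/N>w$. Fix also the costs $(e_j)_{j\in U}$ of $c$, which satisfy $\sum_{j\in U}e_j\le Nz$. Convexity and monotonicity give $\sum_{j\in U}\Rsp(e_j)\ge Nu\Rsp(z/u)$. By \eqref{eq:entry} and \eqref{eq:count}, the conditional expected number of such words is at most
\[
\exp\{n[A(u)-u\Rsp(z/u)]+o(n)\}\le e^{-n\gamma(z)+o(n)} .
\]
Summing over $U$ and $(e_j)$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:small}]
Choose $d_0$ such that $t_0<wd_0$ and $\xi\dfn\Rsp(d_0)-r>0$. Choose an integer $\ell$ with $\ell\xi/2\ge2+\log|\mathcal Y|$, and let $\epsilon\dfn(w-t_0/d_0)/2$. Let $m$ be given by the list recovery result for $\ell$ and $\epsilon$.

Fix $j$ and $\by_j$. By \eqref{eq:entry}, for large $b$, the probability that at least $\ell$ symbols have cost at most $d_0$ is at most
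\[
\big(|\Sigma|e^{-b[\Rsp(d_0)-\delta]}\big)^\ell\le e^{-b\ell\xi/2}.
\]
There are $N|\mathcal Y|^b\le e^{b(1+\log|\mathcal Y|)}$ pairs $(j,\by_j)$. So, with probability at least $1-e^{-b}$, all the sets $\{a:d_j(a)\le d_0\}$ have fewer than $\ell$ elements, for every output. These sets are found by scanning the tables.

A word in $\mathcal B(t_0)$ has its symbols in these sets in at least
\[
(1-t_0/d_0)N=(1-w+2\epsilon)N\ge k_i+\epsilon N
\]
positions, for each $i$ and large $N$. Project the sets onto each component code, and apply list recovery. The product of the resulting lists has polynomial size and contains $\mathcal B(t_0)$. It remains to compute the cost of each of its words.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:search}]
There are $e^{o(n)}$ profiles, and the work per listed partial word is polynomial. It therefore suffices to bound the expected size of one list. Fix a profile, and relabel the positions so that $e_1\le\cdots\le e_N$. Consider the members of the $k$-th list that differ from $c^*$ exactly on $U\subseteq[k]$. If $U$ is empty, there is at most one.

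Otherwise, let $u=1-k/N$ and $v=u+|U|/N$. The set $U\cup\{k+1,\ldots,N\}$ has $vN$ elements, and the sum of $e_j$ over it is at most $Nt$. Because of the sorting, $U$ carries the smallest values of $e_j$ in this set. The average of $e_j$ over $U$ is therefore at most $t/v$, and
\[
\sum_{j\in U}\Rsp(e_j)\ge N(v-u)\Rsp(t/v).
\]
By \eqref{eq:entry} and \eqref{eq:count}, the conditional expected number of these members is at most
\[
\exp\{n[A(v)-A(u)-(v-u)\Rsp(t/v)]+o(n)\}.
\]
If $v\le w$, the bracket is non-positive. If $u<w<v$, replacing $u$ by $w$ does not decrease it. In all cases, it is thus at most $\omega(t)$. Summing over $U$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
If $t^*>\bar E$, take $t_0=\bar E$, so that the decoder always stops at step $0$. Otherwise, by \eqref{eq:condition}, continuity and compactness, there are $0<t_0<t^*$ and $\eta>0$ such that $z(t)\dfn\nu\omega(t)+\eta$ satisfies
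\begin{equation}\label{eq:margin}
z(t)\le t,\qquad t+\gamma(z(t))\ge\bar E,\qquad t\in[t_0,\bar E].
\end{equation}
The decision rule is defined for every choice of the tables, and we first average over all of them.

\emph{Missing the transmitted word.} Suppose that the decoder stops at step $k$ and $c^*\notin\mathcal B(t_k)$. Then $d(c^*)>t_k$. If $t_k=\bar E$, this has probability at most $e^{-n\bar E+o(n)}$. Otherwise, \eqref{eq:stop} holds for some $c\ne c^*$. Then $d(c)\le z_k$, where $z_k$ is the largest $z\in[0,t_k]$ with $\gamma(z)\ge\bar E-t_k$. The event $\{d(c^*)>t_k\}$ is determined by $\mathcal G$, so the two bounds of Lemma \ref{lem:costs} multiply. Summing over $k$,
\begin{equation}\label{eq:miss}
\P\{c^*\notin\mathcal B\}\le e^{-n\bar E+o(n)} .
\end{equation}

\emph{Error probability.} If $c^*\in\mathcal B$ fails the test \eqref{eq:test}, then the minimum in Lemma \ref{lem:code} equals $1$. The average of $P_e$ is therefore at most $J+\P\{c^*\notin\mathcal B\}\le e^{-nF+o(n)}$.

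\emph{List size.} We have
\[
L=\frac1M\sum_{\by}\ \sum_{c\text{ output}}\ \sum_{c'\ne c}W(\by|c').
\]
For an output $c$, the terms with $c'\in\mathcal B$ sum to at most
\[
\min\Big\{e^{-nT}W(\by|c),\ \sum_{c'\ne c}W(\by|c')\Big\}.
\]
On average, these terms thus contribute at most $e^{-nT}J$ to $L$. Next, each output carries more than a fraction $1/(1+e^{-nT})$ of the total likelihood of $\mathcal B$. So there are at most $1+e^{-nT}$ outputs, and the terms with $c'\notin\mathcal B$ contribute at most $(1+e^{-nT})\P\{c^*\notin\mathcal B\}$. By Lemma \ref{lem:code} and \eqref{eq:miss}, both contributions are at most $e^{-n(F+T)+o(n)}$.

\emph{Decoding time.} For $k\ge1$, let $\Theta_k$ be the time that step $k$ and the test \eqref{eq:test} would take, whether or not they are executed. Let $\Theta'$ be the sum of $\Theta_k$ over the executed steps $k\ge1$. If $d(c^*)\le z(t_{k-1})$, then by \eqref{eq:margin} the word $c^*$ lies in $\mathcal B(t_{k-1})$ and satisfies \eqref{eq:stop}. In that case, step $k$ is not executed. By subadditivity and concavity of $x\mapsto x^\nu$, and Lemmas \ref{lem:costs} and \ref{lem:search},
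\begin{align*}
\E[(\Theta')^\nu]&\le\sum_{k=1}^n\E\Big[\mathbf 1\{d(c^*)>z(t_{k-1})\}\,\big(\E[\Theta_k\mid\mathcal G]\big)^\nu\Big]\\
&\le\sum_{k=1}^n\exp\{n[\nu\omega(t_k)-z(t_{k-1})]+o(n)\}\le e^{-n\eta+o(n)} .
\end{align*}
The last step uses the uniform continuity of $\omega$.

By Markov's inequality, with probability at least $1-3/n$ over the tables, none of $P_e$, $L$ and $\E[(\Theta')^\nu]$ exceeds $n$ times its ensemble average. By Lemma \ref{lem:small}, step $0$ takes polynomial time for a fraction $1-o(1)$ of the tables. Any tables with all these properties prove the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:benchmark}, $r_2=E_0(\nu)/\nu$. Let
\[
\kappa\dfn\nu(r_2-R)>0,\qquad \mu\dfn\kappa/(2I_0),
\]
and assume that $|T|\le\kappa/4$.

\emph{Bounds that are uniform in $T$.} Substituting $(s_2,\rho_2)$ in \eqref{eq:F} gives $F\ge3\kappa/4$. Hence $F+T>0$ and $F_i\ge\kappa/2$. Since $F_1=\rho_1(r_1-R)\le\rho_1I_0$, we have $\rho_1\ge\mu$ and $F_1\le I_0$. Also $\rho_2=\nu\ge\mu$, and $w=\min_iF_i/(\rho_ir_i)\ge\mu$. It follows that $r\le E_0(\mu)/\mu<I_0$. Consequently, $t^*\ge\sigma$ for some $\sigma\in(0,I_0]$ that does not depend on $T$. We will also use
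\begin{equation}\label{eq:facts}
|F_1-F_2|\le|T|,\qquad \bar E\le F_i+|T|,\qquad \Rsp(d)\ge r_i-d/\rho_i .
\end{equation}
The last inequality follows from \eqref{eq:tangent} and Lemma \ref{lem:benchmark}.

\emph{Reduction to one inequality.} Let $t\in[t^*,\bar E]$ and $0\le z<t-|T|$. For $u\in[w,1]$, choose $i$ with $A(u)=A_i(u)$. By \eqref{eq:facts}, $F_i-z>\bar E-t\ge0$, and so
\[
u\Rsp(z/u)-A(u)\ge(F_i-z)/\rho_i>\bar E-t .
\]
Thus $t+\gamma(z)>\bar E$. Both parts of \eqref{eq:condition} will therefore follow from
\begin{equation}\label{eq:goal}
\nu\omega(t)<t-|T|,\qquad t\in[t^*,\bar E].
\end{equation}

\emph{Bounding $\omega$.} Let $(u,v)$ attain the maximum in \eqref{eq:omega}, and choose $i$ with $A(v)=A_i(v)$. By \eqref{eq:facts}, and since $1-u/v\le1-u$,
\begin{equation}\label{eq:omegabound}
\omega(t)\le A_i(u)-A(u)+(1-u)t/\rho_i .
\end{equation}
If $i=2$, then $A_2\le A$ gives
\begin{equation}\label{eq:case2}
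\nu\omega(t)\le(1-w)t\le t-\mu\sigma .
\end{equation}
If $i=1$, let $\theta\dfn\min\{1,t/F_1\}$. Then $\theta\ge\sigma/I_0$ and $\theta F_1\le t\le\theta F_1+|T|$. Since $A_1-A\le0$ and $A\ge A_2$,
\[
A_1(u)-A(u)\le\theta[A_1(u)-A(u)]\le\theta[A_1(u)-A_2(u)].
\]
Moreover, $A_1(1)=R$ implies that $A_1(u)+(1-u)F_1/\rho_1=uR$. Hence \eqref{eq:omegabound} gives
\[
\omega(t)\le\theta[uR-A_2(u)]+\frac{|T|}{\rho_1}=\frac{\theta(F_2-u\kappa)}{\nu}+\frac{|T|}{\rho_1}.
\]
Using $\theta F_2\le t+|T|$ and $u\ge\mu$, we obtain
\begin{equation}\label{eq:case1}
\nu\omega(t)\le t-\frac{\sigma\mu\kappa}{I_0}+\Big(1+\frac1\mu\Big)|T| .
\end{equation}
The constants $\sigma$, $\mu$ and $\kappa$ do not depend on $T$ or $t$. So \eqref{eq:case2} and \eqref{eq:case1} imply \eqref{eq:goal} for all sufficiently small $|T|$, and Theorem \ref{thm:general} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:low}]
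Take $\nu=1$ and $(s_1,\rho_1)=(s,1)$. Since $r_2\ge r_1=r$ and $A_2(1)\le A_1(1)$, we have $A_2\le A_1$ on $[0,1]$. Thus $A(u)=r[u-w]_+$, where $w=1-\alpha$ and $\alpha\dfn R/r<1$. The bound $\Rsp(d)\ge r-d$ gives $\omega(t)\le\alpha t<t$.

Next, apply \eqref{eq:tangent} with $\rho=\alpha$. Since $E_0(\alpha)/\alpha\ge r$,
\[
\gamma(z)\ge\min_{w\le u\le1}\Big\{\frac{uE_0(\alpha)-z}{\alpha}-r(u-w)\Big\}=\frac{wE_0(\alpha)-z}{\alpha}.
\]
Therefore $t+\gamma(\omega(t))\ge wE_0(\alpha)/\alpha=(r-R)E_0(\alpha)/R$. By \eqref{eq:low}, this exceeds $\bar E=r-R-sT+[T]_+$, and Theorem \ref{thm:general} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
Let $E\dfn E_r(R)>0$, and let $Q^\circ$ minimize $D+[I-R]_+$. If $I(Q^\circ)>R$, then $Q^\circ$ is a local, and hence global, minimizer of $D+I$. This would give $E=R_0-R<0$. Thus $I(Q^\circ)\le R$ and $D(Q^\circ)=E$.

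Let $Q'=P\times V'$ attain $E_0(\nu)$, and write $D'=D(Q')$ and $I'=I(Q')$. Since $D'+\nu I'<\nu R$, we have $I'<R$, and so $D'\ge E$. For a small $\epsilon>0$, define
\[
Q=P\times V\dfn(1-\epsilon)Q^\circ+\epsilon(P\times W),\qquad u\dfn(1-\epsilon)E/D'\in(0,1).
\]
Then $D(Q)\le(1-\epsilon)E$ and $I(Q)\le R+\epsilon I_0$. Fix a set $S$ of $k=\lceil(1-u)N\rceil$ blocks. All the estimates below are uniform in $S$.

\emph{Two auxiliary channels.} The first channel uses $V$ on all the blocks. The second uses $W$ on $S$, and $V'$ on the other blocks. Given the message, the log-likelihood ratio of either channel with respect to $W^n$ is a sum of bounded independent terms. Its mean is at most $n(1-\epsilon)E+o(n)$. By Hoeffding's inequality, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:change}
\P_{\mathrm{aux}}\{\mathcal A\}\le e^{n(1-\epsilon/2)E}\,\P\{\mathcal A\}+e^{-\Omega(n)}
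\end{equation}
under either channel. In particular, the decoder fails with probability at most $e^{-\Omega(n)}$ under both.

\emph{The code has many restrictions to $S$.} Group the messages according to $\bx_S$. Call a group \emph{heavy} if it has at least $H\dfn e^{n(uI'+\epsilon)}$ members. Under the second channel, except with probability $e^{-\Omega(n)}$,
\[
V'(\by_{S^c}|\bx_{S^c})\le e^{n(uI'+\epsilon/2)}Q'_Y(\by_{S^c}),
\]
where the distributions are extended as products. Within a group, the decoding regions are disjoint and $\bx_S$ is fixed. Hence the probabilities of correct decoding together with this inequality, summed over the messages of the group, total at most $e^{n(uI'+\epsilon/2)}$. There are at most $M/H$ heavy groups. So the probability that the message lies in a heavy group and is decoded correctly is at most $e^{-n\epsilon/2}+e^{-\Omega(n)}$. Since decoding rarely fails, the fraction of messages in heavy groups is at most $e^{-\Omega(n)}$.

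\emph{The rank is large.} Under the first channel, except with probability $e^{-\Omega(n)}$,
\[
V(\by_S|\bx_S)\le e^{n[(1-u)I(Q)+\epsilon]}Q_Y(\by_S).
\]
A group that is not heavy has probability at most $H/M$. For each $\by_S$, at most $g$ sequences have rank at most $g$. Therefore
\[
\P_{\mathrm{aux}}\{G_S(\bx_S|\by_S)\le g\}\le g\,\frac HM\,e^{n[(1-u)I(Q)+\epsilon]}+e^{-\Omega(n)} .
\]
The right side is $e^{-\Omega(n)}$ for
\[
g\dfn\exp\{n[R-uI'-(1-u)I(Q)-3\epsilon]\}.
\]
There are at most $2^N=e^{o(n)}$ sets $S$. So, under the first channel, with probability tending to one, the decoder is correct and the rank exceeds $g$ for every $S$ of size $k$. In that case, $\Theta\ge g$.

By \eqref{eq:change}, $\P\{\Theta\ge g\}\ge e^{-nE}$ for large $n$. Hence $\E[\Theta^\nu]\ge g^\nu e^{-nE}$, and letting $\epsilon\to0$ gives
\[
\liminf_{n\to\infty}\frac1n\log\E[\Theta^\nu]\ge\frac{E}{D'}\,\nu(R-I')-E=\frac{E}{D'}\,[\nu R-E_0(\nu)]>0 .
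\]
\end{IEEEproof}

\section{}\label{app:benchmark}

\begin{IEEEproof}[Proof of Lemma \ref{lem:benchmark}]
The quantity $I(Q)-D(Q)-f(Q)$ is the entropy of $Q_Y$. When $Q_Y=\tilde Q_Y$, this gives the following identity, which also appears in \cite{WM}:
\begin{equation}\label{eq:identity}
f(\tilde Q)-f(Q)=D(Q)+I(\tilde Q)-D(\tilde Q)-I(Q).
\end{equation}

1) Taking $\tilde Q=Q$ gives the inequality. For $s=\rho/(1+\rho)$, \eqref{eq:identity} turns the objective of \eqref{eq:E0s} into
\[
(1-s)[D(\tilde Q)+\rho I(\tilde Q)]+s[D(Q)+\rho I(Q)]\ge E_0(\rho).
\]
Thus $F(R,0)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}$, which equals $E_r(R)$ by the minimax theorem.

2) Let $\rho>0$ and $h(y)\dfn\sum_xP(x)W(y|x)^{s/\rho}$. The log-sum inequality, applied for each $y$, gives
\[
\rho I(Q)-sf(Q)\ge-\rho\sum_yQ_Y(y)\log h(y).
\]
Applying it again, now to $\tilde Q$, gives
\[
E_0(s,\rho)\ge-\log\sum_{x,y}P(x)W(y|x)^{1-s}h(y)^\rho .
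\]
The right side is Forney's function.

3) Consider pairs with $Q_Y=\tilde Q_Y$, and let $\lambda\dfn f(\tilde Q)-f(Q)-T$. The formula in \cite{WM} is $E_e^*(R,T)=\min\{E_a,E_b\}$, where
\begin{align*}
E_a&=\min\{D(\tilde Q)+I(Q)-R:\ \lambda\le0,\ I(Q)\ge R\},\\
E_b&=\min\{D(\tilde Q):\ I(Q)\le R,\ I(Q)+\lambda\le R\}.
\end{align*}
The objective that defines $F$ is convex in $(\tilde Q,Q)$ and linear in $(s,\rho)$. By the minimax theorem, $F$ is the minimum of
\[
\Phi\dfn D(\tilde Q)+\max\{0,\ I(Q)-R,\ I(Q)-R+\lambda\}.
\]
Outside the region $\mathcal O\dfn\{\lambda>0,\ I(Q)+\lambda>R\}$, the minimum of $\Phi$ is $\min\{E_a,E_b\}$. It remains to show that $\mathcal O$ gives nothing smaller.

On the closure of $\mathcal O$, \eqref{eq:identity} gives $\Phi=D(Q)+I(\tilde Q)-R-T$. Start from a pair in $\mathcal O$, and move along the segment to $(\tilde Q^\circ,Q^\circ)$. Here $\tilde Q^\circ=P\times Q_Y$, which is allowed since $W$ has no zeros, and $Q^\circ$ minimizes $D$ among distributions with output marginal $Q_Y$. The convex function $D(Q)+I(\tilde Q)$ is smallest at the endpoint, so it does not increase along the segment. At the endpoint, by \eqref{eq:identity},
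\[
I(Q^\circ)+\lambda-R=D(Q^\circ)-D(\tilde Q^\circ)-R-T\le0 .
\]
The segment therefore leaves $\mathcal O$. At the first point where it does so, $\Phi$ is no larger than at the starting point.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Forney68} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.

\bibitem{SM} A. Somekh-Baruch and N. Merhav, ``Exact random coding exponents for erasure decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{HWM} W. Huleihel, N. Weinberger, and N. Merhav, ``Erasure/list random coding error exponents are not universally achievable,'' arXiv:1410.7005.

\bibitem{Hashimoto} T. Hashimoto, ``Composite scheme LR+Th for decoding with erasures and its effective equivalence to Forney's rule,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.

\bibitem{WM} N. Weinberger and N. Merhav, ``Simplified erasure/list decoding,'' arXiv preprint, version of December 2014.

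\bibitem{Forney66} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{BZ} E. L. Blokh and V. V. Zyablov, \emph{Linear Concatenated Codes} (in Russian). Nauka, 1982.

\bibitem{BargZemor} A. Barg and G. Z\'emor, ``Multilevel expander codes,'' arXiv:cs/0502079.

\bibitem{WangLuo} Z. Wang and J. Luo, ``Approaching Blokh--Zyablov error exponent with linear-time encodable/decodable codes,'' arXiv:0808.3756.

\bibitem{Thommesen} C. Thommesen, ``Error-correcting capabilities of concatenated codes with MDS outer codes on memoryless channels with maximum-likelihood decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.

\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{Forney74} G. D. Forney, Jr., ``Convolutional codes II: Maximum-likelihood decoding'' and ``Convolutional codes III: Sequential decoding,'' \emph{Information and Control}, vol. 25, 1974.

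\bibitem{JB} I. M. Jacobs and E. R. Berlekamp, ``A lower bound to the distribution of computation for sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.

\bibitem{Arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.

\bibitem{GR} V. Guruswami and A. Rudra, ``Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.

\bibitem{Guruswami} V. Guruswami, ``Linear-algebraic list decoding of folded Reed--Solomon codes,'' arXiv:1106.0436.

\bibitem{GI} V. Guruswami and P. Indyk, ``Efficiently decodable codes meeting Gilbert--Varshamov bound for low rates,'' in \emph{Proc. ACM--SIAM Symp. Discrete Algorithms}, 2004.

\bibitem{FL} M. P. C. Fossorier and S. Lin, ``Soft-decision decoding of linear block codes based on ordered statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.

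\bibitem{Falconer} D. D. Falconer, ``A hybrid coding scheme for discrete memoryless channels,'' \emph{Bell Syst. Tech. J.}, vol. 48, 1969.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
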